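# A Cut Condition for Communication-Free Voltage Control on Unknown Linearized Radial Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-mistake guarantee of Yeh, Yu, Shi and Wierman for voltage control with an unknown topology relies on a central controller, and standard local rules can fail once inverters saturate. We ask on which grids the communication network can be removed. We use the linearized radial model, with a common clock and with limits enforced at the inverter buses. A safe set-point with margin $\epsilon$ always exists, and the exogenous voltage changes by at most $\eta\le\epsilon$ per step.

The answer is governed by the grid's *bottleneck*. This is the weakest signal that a set of inverters at full output can send to the others, among sets on which the others have more than a threshold influence. If $\eta$ is at least twice the bottleneck and the voltage band has half-width at least $3\epsilon$, every deterministic communication-free controller can be forced to violate the limits infinitely often, even if it knows the grid. If $\eta$ is below both the bottleneck and $\epsilon$ by a factor $\mathrm{poly}(G/\epsilon,\log\kappa)$, one controller that knows neither the topology nor the line parameters makes finitely many violations. Here $G$ bounds the voltage swing of the inverters, and $\kappa$ bounds the ratio of total to smallest capacity. The thresholds in the two statements are both of order $\epsilon$ when the band is at least of order $G$. An example shows that the condition is not sufficient on meshed grids.

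## 1 Introduction

Distribution operators must hold voltages within limits on networks whose topology they often do not know. Yeh, Yu, Shi and Wierman [1, 2] showed that finitely many violations suffice under worst-case bounded load changes. Their controller collects every voltage and commands every inverter at each step. They observed that two decentralized rules perform poorly under moving loads and saturation, and they named decentralized, topology-robust control as their first open direction.

There is a known obstacle. For a broad class of local rules, a saturated inverter can remain in violation while inverters that could help it see nothing wrong [3, 4]. That result does not cover every controller without a communication network. An inverter that varies its injection moves the voltages of the others, so the grid is itself a channel.

This channel is shared and unknown, and load changes corrupt it. A single inverter may be far too weak to be heard by those whose help it needs. The question is therefore how much load variation a given grid can tolerate before communication becomes necessary.

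### 1.1 Contributions

We answer this question for every linearized radial grid, up to the factors described in the abstract.

**A necessary condition (Theorem 2).** Suppose a set of inverters depends on the rest of the grid, but load changes can mask its signal. If the voltage band has half-width at least $3\epsilon$, no deterministic controller achieves finitely many violations without a link across that cut. A quantitatively weaker version holds for randomized controllers and random loads that ignore the controller.

**A sufficient condition (Theorem 1).** If no such cut exists, with a safety factor $\mathrm{poly}(G/\epsilon,\log\kappa)$ that also separates $\eta$ from $\epsilon$, then one deterministic local controller is safe at all times after an explicit transient. It needs a common clock and a few scalar bounds, but no identifiers and no model.

Hence, up to that factor and the change of threshold, knowing the topology does not help a communication-free controller. The shape of the grid matters a great deal. For $n$ equal inverters and fixed $G/\epsilon$, the tolerable rate is about $G/n$ on a uniform line and at least $G/\mathrm{polylog}(n)$ on a suitably balanced binary tree (Section 5).

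Sufficiency is the harder direction, and it rests on two constructions. First, each inverter can reconstruct the response to a probe along its entire path to the substation, using only its own terminal voltage. Second, inverters can use these profiles to relay each other's signals while nearly preserving what distant inverters hear.

### 1.2 Related Work

The controllers of [1, 2] build on consistent model chasing [5]. They are centralized and assume feasibility for every model in a convex uncertainty set. We assume feasibility only for the true grid. They allow $\eta$ to use almost all of the margin, which we do not, so neither result contains the other.

Local rules are analyzed in [6, 7, 8], and the limits of a large class of them are established in [3, 4]. Feasibility can be restored by messages between neighbors [4, 9], even with few bits [10]. Those algorithms use network parameters.

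Signalling through a plant goes back to Witsenhausen [11] and appears in microgrids as "power talk" [12]. Obtaining gradient information from local voltages is also known. Zhan et al. [13] measure products with the sensitivity matrix by small exploratory steps, within a scheme that uses neighbor communication. Dong and Cui [14] compute gradients with respect to feedback gains without communication, and leave hard voltage limits open. To our knowledge, no earlier work gives grid-by-grid necessary and sufficient conditions that cover all deterministic communication-free controllers.

We borrow several tools:

- the representation of tree matrices by conditional expectations [15];
- Chebyshev filtering [16];
- the Calderón–Zygmund stopping argument [17];
- the taut string [18];
- the Frank–Wolfe step [19].

The lower bounds use standard indistinguishability arguments, including Le Cam's two-point method.

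## 2 Model

The network is a tree rooted at the substation, with line reactances $x_e>0$. Buses $1,\dots,n$ carry inverters and have voltage limits $[\underline v_i,\overline v_i]$. Any other buses are passive and have no limits. With $\mathcal P_i$ the path from the substation to $i$, the linearized DistFlow model of [1] is

$$v(t+1)=Xq^c(t)+v^{\rm par}(t),\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e .$$

Let $c_i=(\overline q_i-\underline q_i)/2>0$ be the capacity of inverter $i$. Write $q^c_i$ as the midpoint of its range plus $c_iz_i$. Absorbing constants into the exogenous term gives

$$v(t+1)=Az(t)+d(t),\qquad A=X\,\mathrm{diag}(c),\qquad z(t)\in[-1,1]^n. \tag{1}$$

A *violation* is a time at which $v(t)\notin[\underline v,\overline v]$. A controller is *communication-free* if $z_i(t)$ depends only on $t$ and $v_i(1),\dots,v_i(t)$, apart from data fixed in advance. We do not optimize operating costs.

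Write $c(S)=\sum_{i\in S}c_i$ and $\|y\|_c=\sum_ic_i|y_i|$. Symmetry of $X$ gives the reciprocity relation

$$c_iA_{ij}=c_jA_{ji}. \tag{2}$$

**Definition 1 (Bottleneck).** The *loudness* of a nonempty proper subset $S\subset[n]$ is

$$\ell(S)=\max_{j\notin S}\sum_{i\in S}A_{ji}.$$

The *bottleneck* at threshold $\delta>0$ is

$$\lambda_\delta=\min\{\ell(S):\ \ell(S^c)>\delta\},\qquad \min\emptyset=\infty .$$

Thus $\ell(S)$ is the largest voltage change that $S$ can cause at another inverter, starting from mid-range. A small bottleneck means that some cut carries influence in one direction and almost no signal in the other.

## 3 Communication-Free Online Voltage Control

### 3.1 Algorithm

The outer loop descends the $\ell_p$ distance from the voltages to a tightened band. By (2), the sign of the gradient is the sign of $Ay$, where $y_i$ depends only on the voltage and capacity at bus $i$.

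One probe measures $Ay$ with a small additive error at every bus. This is not enough when $y$ is concentrated on a few small inverters, because the error then exceeds the signal almost everywhere. The routine RELAY instead achieves an error that is small relative to $\|y\|_c$. It repeatedly spreads the signal over more inverters at half the peak amplitude, measures the local difference this makes, and doubles the result.

Every operation below is coordinatewise, so bus $i$ handles only its own coordinate. We write $\mathrm{clip}(\cdot,a,b)$ for projection onto $[a,b]$, and $\mathrm{soft}_\sigma(w)=\mathrm{sign}(w)(|w|-\sigma)_+$. The numbers $\alpha_k(s)$ are the Chebyshev coefficients in

$$(s-2Gu)_+=\sum_{k\ge0}\alpha_k(s)\mathsf T_k(u),\qquad u\in[-1,1].$$

**Algorithm 1: Relay Voltage Controller**

*Inputs.* Each inverter knows its own limits and the common scalars $\eta,\epsilon,G,\kappa,\lambda$. It sets

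$$K=\frac G\epsilon,\quad p=\max\{2,\lceil\log_2\kappa\rceil\},\quad \Lambda=2p,\quad J=\lceil\log_2(32\kappa(8K)^p)\rceil,$$

$$a=\frac1{32K},\quad \gamma=\frac1{128pK^2},\quad \sigma=\frac\eta a,\quad \theta=\frac\lambda4,\quad \tau=\frac{\lambda}{2^{13}\Lambda JK},\quad D=\Big\lceil\frac{5\Lambda G}\tau\Big\rceil .$$

*Procedure.* Start from $z=0$ and repeat the following round.

1. Apply $z$ and observe the voltage $u$. Let $\xi=u-\mathrm{clip}(u,\underline v+\epsilon,\overline v-\epsilon)$.
2. Set $y_i=\mathrm{sign}(\xi_i)\min\{1,|\xi_i|/(2G)\}^{p-1}/c_i$.
3. Compute $g=\mathrm{RELAY}(y_+)-\mathrm{RELAY}(y_-)$, where $y_\pm$ are the positive and negative parts of $y$.
4. Set $\hat z=-(1-a)\,\mathrm{sign}(g)$ and $z\leftarrow(1-\gamma)z+\gamma\hat z$.

*RELAY$(y)$.* Set $y^0=y$. For $k=0,\dots,J-1$, compute

$$y'=\mathrm{SPREAD}(y^k),\qquad m^k=\mathrm{soft}_\sigma(\mathrm{PROBE}(y^k-y')),\qquad y^{k+1}=2y'.$$

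Return $\sum_{k<J}2^{-k}m^k$.

*SPREAD$(y)$.* Compute $\tilde\phi=\mathrm{PROFILE}(y)$. Return $\min\{\hat y,1/2\}$, where

$$\hat y_i=\frac1\theta\min\Big\{\int_0^\infty\psi'(s)^2\,ds:\ \sup_s|\psi(s)-\mathrm{clip}(\tilde\phi_i(s),\theta,2\theta)|\le\tau\Big\}. \tag{3}$$

*PROFILE$(y)$.*

1. Set $\hat h=\mathrm{PROBE}(\mathbf 1)$, and define $\mathrm{MULT}(b)=\big(\hat h\circ b-2\Lambda\,\mathrm{PROBE}(b/(2\Lambda))\big)/(2G)$.
2. Set $b_0=y$, $b_1=\mathrm{MULT}(y)$, and $b_{k+1}=2\,\mathrm{MULT}(b_k)-b_{k-1}$ for $1\le k<D$.
3. For $s\in\{0,G/D,\dots,G\}$, set $\tilde\phi(s)=\sum_{k\le D}\alpha_k(s)b_k$. Interpolate linearly, continue beyond $G$ with slope $y$, and return $\tilde\phi$.

*PROBE$(y)$.* Apply $z$, then apply $z+a\,\mathrm{clip}(y,-1,1)$. Return the second voltage minus the first, divided by $a$.

The minimum in (3) is over absolutely continuous functions. The center of the tube is piecewise linear and eventually constant. We may therefore take $\psi$ linear between its breakpoints and constant afterwards, so (3) is a finite convex quadratic program.

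Since $\|z\|_\infty\le1-a$, all actions respect the inverter limits. A round lasts $T=1+4J(D+2)$ steps.

### 3.2 Assumptions

**Assumption 1.** For all $t$, $\|d(t)-d(t-1)\|_\infty\le\eta$.

This is the disturbance model of [1].

**Assumption 2.** The network is radial, and $G\ge\max\{\epsilon,\|A\mathbf 1\|_\infty\}$. In an agreed unit of reactive power, $c_i\ge1$ for all $i$ and $c([n])\le\kappa$.

For equal inverters one can take $\kappa=n$. By (2), $A$ has operator norm at most $G$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_c$.

**Assumption 3.** For every $t$, there is $z^\star\in[-1,1]^n$ with $Az^\star+d(t)\in I:=[\underline v+\epsilon\mathbf 1,\overline v-\epsilon\mathbf 1]$, where $\epsilon>0$.

Our $\epsilon$ plays the role of the total padding $\eta+\epsilon$ in [1].

### 3.3 Main result

Let $K=G/\epsilon$ and $L=\log_2(2K\kappa)$.

**Theorem 1 (Main Result).** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 hold, the input $\lambda$ lies in $[\epsilon/(32\kappa),\epsilon]$, and*

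$$C_0K^4L^7\eta\ \le\ \lambda\ \le\ \lambda_{\epsilon/32}.$$

*Then Algorithm 1 keeps $v(t)\in[\underline v,\overline v]$ for all $t\ge C_0K^4L^8\epsilon/\lambda$.*

The controller need not know the bottleneck. If $\ell(S^c)>\delta$, some $i\in S$ and $j\notin S$ have $X_{ij}>\delta/\kappa$, so $\lambda_\delta>\delta/\kappa$ always holds. The choice $\lambda=\max\{C_0K^4L^7\eta,\ \epsilon/(32\kappa)\}$ therefore works whenever any choice does.

The proof applies from any set-point in $[-1+a,1-a]^n$. After an unannounced reconfiguration or load jump, the controller recovers in the same time plus one round, provided the hypotheses hold again.

**Theorem 2 (Converse).** *Fix a grid satisfying Assumption 2. Suppose all voltage bands have half-width $W\ge3\epsilon$, and let $\rho=\min\{1,W/(3G)\}$ and $0<\eta\le\epsilon$. The following hold even for controllers that know the grid.*

*(a) If $\eta\ge2\lambda_{\epsilon/\rho}$, then for every deterministic communication-free controller, some sequence $d$ satisfying Assumptions 1 and 3 causes violations at a set of times of upper density at least $1/2$.*

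*(b) Let $m=\lceil(W+G)/\eta\rceil$. If $\lambda_{\epsilon/\rho}\le\epsilon/(26m^{3/2})$, there is a random sequence $d$, satisfying Assumptions 1 and 3 and independent of the controller, under which every randomized communication-free controller has infinitely many violations almost surely.*

Let $\eta^\star$ be the supremum of the $\eta\le\epsilon$ for which some deterministic communication-free controller, designed for the given grid, has finitely many violations on every admissible sequence. For bands as in Theorem 2, the two theorems give

$$\boxed{\ \frac{\min\{\lambda_{\epsilon/32},\epsilon\}}{C_0K^4L^7}\ \le\ \eta^\star\ \le\ \min\{2\lambda_{\epsilon/\rho},\epsilon\}.\ } \tag{4}$$

The size of the network enters the prefactor only through $\log\kappa$. Lemma 2 shows that the bottleneck is found by checking single inverters and the sets fed through one line.

## 4 Proofs

We first express $A$ through averaging operators. We then analyze PROFILE, SPREAD and RELAY in turn, prove Theorem 1, and finish with the converse.

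### 4.1 Averaging on the tree

Let $S_e$ be the set of inverters fed through line $e$, and discard lines with $S_e=\emptyset$. Define the *height* of a bus $u$ by

$$h_u=\sum_{e\in\mathcal P_u}2x_e\,c(S_e).$$

For an inverter bus, $h_i=(A\mathbf 1)_i\le G$.

For $s\ge0$, define the *cell* $C_s(i)$ as follows. If a line $e=(u,w)\in\mathcal P_i$ has $h_u\le s<h_w$, then $C_s(i)=S_e$. If $s\ge h_i$, then $C_s(i)=\{i\}$. The cells at level $s$ partition $[n]$, and the partition refines as $s$ grows.

Let $(E_sy)_i$ be the $c$-weighted average of $y$ over $C_s(i)$. The *profile* of $y$ at $i$ is

$$\phi_i(s)=\int_0^s(E_ry)_i\,dr,\qquad\text{with right derivative }\ \phi_i'(s)=(E_sy)_i .$$

A line $e\in\mathcal P_i$ contributes $2x_e\sum_{j\in S_e}c_jy_j$ to this integral. Hence

$$(Ay)_i=\phi_i(h_i). \tag{5}$$

More generally, $\phi_i(h_u)$ is the voltage response at a bus $u$ on the path to $i$. Inverters in the same level-$s$ cell have the same profile on $[0,s]$.

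Let $0=s_0<s_1<\dots\le G$ list zero and the levels at which the partition changes. Put $\Delta_0=E_0$ and $\Delta_l=E_{s_l}-E_{s_{l-1}}$. In the $c$-weighted inner product, these are mutually orthogonal projections that sum to the identity.

**Lemma 1 (Profiles are filters).** *Let $B=\mathrm{diag}(h)-A$. Then $B=\sum_ls_l\Delta_l$ and $\phi(s)=(s-B)_+y$. Moreover, for every function $F$ and vector $y$,*

$$\|F(B)y\|_\infty\le\Lambda\sup_{[0,G]}|F|\;\|y\|_\infty,\qquad \sum_l\|\Delta_ly\|_c\le\Lambda\|y\|_c . \tag{6}$$

*Proof.* Since $(E_sy)_i=y_i$ for $s\ge h_i$, equation (5) gives $B=\int_0^\infty(\mathrm{Id}-E_s)\,ds=\sum_ls_l\Delta_l$. Similarly, $\int_0^sE_r\,dr=\sum_l(s-s_l)_+\Delta_l$.

Row $i$ of $E_s$ is the normalized capacity on $C_s(i)$. When the cell shrinks from $C$ to $C'$, this row changes in $\ell_1$ by

$$2\Big(1-\frac{c(C')}{c(C)}\Big)\le2\ln\frac{c(C)}{c(C')}.$$

Telescoping gives $\sum_{l,j}|\Delta_l(i,j)|\le1+2\ln\kappa\le\Lambda$. This proves the first bound. The second follows because $c_i\Delta_l(i,j)=c_j\Delta_l(j,i)$. ∎

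**Lemma 2 (Cuts and slopes).** *Let $S=C_s(i)\ne[n]$.*

*(a) For $j\notin S$, the entry $X_{jk}$ is the same for all $k\in S$.*

*(b) For $y\ge0$, we have $\ell(S)\,\phi_i'(s)\le\phi_i(s)$.*

*In addition, a finite $\lambda_\delta$ is always attained by a cell.*

*Proof.* Let $s^\circ\le s$ be the first level at which $S$ is a cell. For $j\notin S$ and $k\in S$, equation (5) gives

$$X_{jk}=\int_0^{s^\circ}\frac{\mathbf 1[j\in C_r(i)]}{c(C_r(i))}\,dr.$$

This proves (a). It also shows that

$$\ell(S)=\int_0^{s^\circ}\frac{c(S)}{c(C_r(i))}\,dr .$$

If $s^\circ>0$, the maximum defining $\ell(S)$ is attained at every $j\notin S$ in the next larger cell. For $y\ge0$ and $r<s^\circ$, we have $(E_ry)_i\ge(E_sy)_i\,c(S)/c(C_r(i))$. Integrating proves (b).

Finally, let $Q$ be any set with $\ell(Q^c)>\delta$. Choose $i\in Q$ with $\sum_{j\notin Q}A_{ij}>\delta$, and let $S$ be the largest cell with $i\in S\subseteq Q$. Then $\ell(S^c)>\delta$, which forces $s^\circ>0$. The next larger cell contains some $j\notin Q$, so $\ell(S)=\sum_{k\in S}A_{jk}\le\ell(Q)$. ∎

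### 4.2 Reading the profile

Assume the hypotheses of Theorem 1 through Section 4.4. We have $p=O(L)$, $J=O(L^2)$, $D=O(K^2L^4\epsilon/\lambda)$, and $T/\gamma=O(K^4L^7\epsilon/\lambda)$. For large enough $C_0$, it follows that

$$T\eta\le\gamma\epsilon/16. \tag{7}$$

Also $J\ge\max\{11,\Lambda\}$ and $2^J\ge2^{11}K^2\kappa$. Since $\lambda\ge\epsilon/(32\kappa)$, we get $D\le2^{21}J^3K^2\kappa\le2^{3J}$, so $1+\ln D\le3J$. By (7), $\sigma\le G/(256pJD)$. Therefore

$$15\Lambda D(1+\ln D)\,\sigma\le G,\qquad\text{and in particular }\ \sigma\le\tau. \tag{8}$$

Assumption 1 gives $\|\mathrm{PROBE}(y)-Ay\|_\infty\le\sigma$ whenever $\|y\|_\infty\le1$.

**Lemma 3 (PROFILE is accurate).** *If $\|y\|_\infty\le1$, then $|\tilde\phi_i(s)-\phi_i(s)|\le\tau$ for all $i$ and all $s\ge0$.*

*Proof.* Let $M=B/(2G)$, whose spectrum lies in $[0,1/2]$. If $\|b\|_\infty\le2\Lambda$, then $\|\mathrm{MULT}(b)-Mb\|_\infty\le2\Lambda\sigma/G$.

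Suppose $b_0,\dots,b_{k-1}$ have norm at most $2\Lambda$. Solving the recurrence gives

$$b_k-\mathsf T_k(M)y=\sum_{l=1}^k\mathsf U_{k-l}(M)e_l,\qquad\|e_l\|_\infty\le4\Lambda\sigma/G,$$

where the $\mathsf U_j$ are Chebyshev polynomials of the second kind. They are bounded by $2/\sqrt3$ on $[0,1/2]$. By (6),

$$\|b_k-\mathsf T_k(M)y\|_\infty\le5k\Lambda^2\sigma/G. \tag{9}$$

By (8), this is at most $\Lambda$. Hence $\|b_k\|_\infty\le2\Lambda$, and (9) holds for all $k\le D$ by induction.

For $s\in[0,G]$, the derivative of $\vartheta\mapsto(s-2G\cos\vartheta)_+$ has total variation $8G$ over one period. Two integrations by parts give $|\alpha_k(s)|\le8G/(\pi k^2)\le3G/k^2$ for $k\ge1$. By (6), (8) and (9), the error at a grid point is at most

$$\frac{3\Lambda G}D+15\Lambda^2\sigma(1+\ln D)\le\frac{4\Lambda G}D .$$

Since $\phi_i$ is 1-Lipschitz, interpolation adds at most $G/D$. Beyond $G$, both functions have slope $y_i$. The total error is at most $5\Lambda G/D\le\tau$. ∎

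### 4.3 Relaying a signal

Fix $y\in[0,1]^n$, so that every profile is nondecreasing. Define

$$\omega_i(s)=\mathbf 1[\theta<\phi_i(s)<2\theta]\,\phi_i'(s),\qquad \bar y_i=\frac1\theta\int_0^\infty\omega_i(s)\,\phi_i'(s)\,ds .$$

Thus $\bar y_i$ averages the slope of the profile over the stretch where the response rises from $\theta$ to $2\theta$. We always have $\int\omega_i\le\theta$. Equality holds when $y_i>0$, because then $\phi_i(s)\to\infty$.

Let $U=\{i:\phi_i(2G)>\theta\}$. Since $\sum_ic_i\phi_i(2G)=2G\|y\|_c$, Markov's inequality gives

$$c(U)\le2G\|y\|_c/\theta. \tag{10}$$

The next lemma shows that replacing $y$ by $\bar y$ is invisible outside $U$. It also shows that the replacement halves the peak amplitude, except at inverters that are only weakly coupled to the complement of $U$. Part (b) is the only place where the cut condition is used.

**Lemma 4 (Spreading preserves distant voltages).**

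*(a) $\|\bar y\|_c=\|y\|_c$, and $(A\bar y)_i=(Ay)_i$ for all $i\notin U$.*

*(b) If $\bar y_j>1/2$, then $\sum_{i\notin U}A_{ji}\le\epsilon/32$.*

*(c) The vector $\hat y$ in (3) satisfies $0\le\hat y\le\bar y$ and $\|\bar y-\hat y\|_c\le8\Lambda\tau\|y\|_c/\theta$.*

*Proof.* (a) Suppose $\phi_i(r)\le\theta$, and let $C=C_r(i)$. For $j\in C$ and $s\le r$, we have $\omega_j(s)=0$. For $s>r$, the set $C$ is a union of level-$s$ cells, and $\omega_j(s)$ is constant on each of them. Therefore

$$\sum_{j\in C}c_j\bar y_j=\frac1\theta\int_r^\infty\sum_{j\in C}c_j\omega_j(s)(E_sy)_j\,ds=\frac1\theta\int_r^\infty\sum_{j\in C}c_j\omega_j(s)y_j\,ds=\sum_{j\in C}c_jy_j .$$

Taking $r=0$ and summing over cells proves the first claim. If $i\notin U$, the identity gives $(E_r\bar y)_i=(E_ry)_i$ for all $r\le h_i$. Now apply (5).

(b) There is an $s$ with $\theta<\phi_j(s)<2\theta$ and $\phi_j'(s)>1/2$. We must have $s\le2G$. Otherwise $y_j=\phi_j'(s)>1/2$, and $\phi_j(s)\ge Gy_j>2\theta$, since $\theta\le G/4$.

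All members of $S=C_s(j)$ share the value $\phi_j(s)>\theta$, so $S\subseteq U$. If $S=[n]$, the sum in (b) is empty. Otherwise Lemma 2(b) gives

$$\ell(S)<4\theta=\lambda\le\lambda_{\epsilon/32}.$$

By Definition 1, $\ell(S^c)\le\epsilon/32$, which proves (b).

(c) Let $\psi_0=\mathrm{clip}(\phi_i,\theta,2\theta)$. Then $\psi_0'=\omega_i$ almost everywhere, and $\int(\psi_0')^2=\theta\bar y_i$. By Lemma 3, $\psi_0$ is feasible in (3), so $\hat y_i\le\bar y_i$.

Extend $\phi_i'$ and $\omega_i$ by zero to negative $s$. The total variation of $\phi_i'$ is then $V_i=\sum_l|(\Delta_ly)_i|$. The compactly supported step function $\omega_i$ is $\phi'_i$ times the indicator of an interval, so its total variation is at most $2V_i$.

Any feasible $\psi$ satisfies $|\psi-\psi_0|\le2\tau$. Convexity and summation by parts give

$$\int(\psi')^2\ge\int(\psi_0')^2+2\int\omega_i\,(\psi-\psi_0)'\ge\theta\bar y_i-8\tau V_i .$$

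Multiply by $c_i/\theta$, sum over $i$, and use the second bound in (6). ∎

**Lemma 5 (RELAY has small relative error).** *For $y\in[0,1]^n$,*

$$\|\mathrm{RELAY}(y)-Ay\|_c\le\frac{5\epsilon}{128}\|y\|_c+2^{-J}G\kappa .$$

*Proof.* Consider one stage, with input $y\in[0,1]^n$, spread signal $y'=\min\{\hat y,1/2\}$, and measurement $m$. If $|e|\le\sigma$, then $|\mathrm{soft}_\sigma(w+e)-w|\le\min\{2\sigma,|w|\}$. We apply this with $w=(A(y-y'))_i$.

On $U$, the weighted error is at most $2\sigma c(U)\le4\sigma G\|y\|_c/\theta$, by (10).

Off $U$, Lemma 4(a) gives $A(y-y')=A(\bar y-y')$, and $\bar y-y'\ge0$. By (2), the weighted error there is at most

$$\sum_{i\notin U}c_i\big(A(\bar y-y')\big)_i=\sum_jc_j(\bar y_j-y_j')\sum_{i\notin U}A_{ji}.$$

Split the outer sum into two parts.

- Indices with $\bar y_j>1/2$ contribute at most $\frac\epsilon{32}(\|y\|_c-\|y'\|_c)$, by Lemma 4(a) and (b).
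- The other indices have $y_j'=\hat y_j$. They contribute at most $8\Lambda\tau G\|y\|_c/\theta$, by Lemma 4(c).

Since $\sigma\le\tau$ and $12\Lambda\tau G/\theta\le\epsilon/(128J)$, we obtain

$$\|m-A(y-y')\|_c\le\frac\epsilon{128J}\|y\|_c+\frac\epsilon{32}\big(\|y\|_c-\|y'\|_c\big). \tag{11}$$

Now consider all stages. Every $y^k$ lies in $[0,1]^n$, and $\mu_k=2^{-k}\|y^k\|_c$ is nonincreasing by Lemma 4. Moreover,

$$Ay^0=\sum_{k<J}2^{-k}A\big(y^k-\tfrac12y^{k+1}\big)+2^{-J}Ay^J .$$

By (11), the total error is at most

$$\sum_{k<J}\Big[\frac{\epsilon\mu_k}{128J}+\frac\epsilon{32}(\mu_k-\mu_{k+1})\Big]+2^{-J}G\kappa\le\frac{5\epsilon}{128}\mu_0+2^{-J}G\kappa .\qquad∎$$

### 4.4 Proof of Theorem 1

Let $f_k$ be the $\ell_p$ distance to $I$ of the voltage $u$ observed at the start of round $k=0,1,\dots$. Thus $f_k=\|\xi\|_p$. We have $n^{1/p}\le2$. Assumption 3 gives $\|\xi\|_\infty\le2G$, so $f_k\le4G$ and the cap in step 2 is inactive. Put $w=A(\hat z-z)$, so that $\|w\|_p\le4G$.

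First suppose $f_k\ge\epsilon/2$. Then $\|\xi\|_\infty\ge\epsilon/4$, and so $\|y\|_c\ge(8K)^{-(p-1)}$. The choice of $J$ gives $2\cdot2^{-J}G\kappa\le\frac\epsilon{128}\|y\|_c$. Applying Lemma 5 to $y_+$ and $y_-$ yields

$$\|g-Ay\|_c\le\frac{3\epsilon}{64}\|y\|_c. \tag{12}$$

Let $\nu$ be the gradient of $\|\cdot\|_p$ at $\xi$. Then $\langle\nu,\xi\rangle=f_k$ and $\|\nu\|_1\le2$. Also $c\circ y=\beta\nu$ for some $\beta>0$.

Take $z^\star$ from Assumption 3 at the first step of the round, and let $u^\star\in I$ be its voltage. Coordinatewise, $\nu_i(u_i^\star-u_i)\le-\nu_i\xi_i$. With $\tilde z=(1-a)z^\star$, this gives

$$\langle\nu,A(\tilde z-z)\rangle\le-f_k+2aG=-f_k+\epsilon/16 .$$

The vector $\hat z$ minimizes $\sum_jc_jg_jz_j$ over $[-1+a,1-a]^n$, a box that contains $\tilde z$. By (2) and (12),

$$\langle\nu,A(\hat z-\tilde z)\rangle=\frac1\beta\sum_jc_j(Ay)_j(\hat z_j-\tilde z_j)\le\frac2\beta\|g-Ay\|_c\le\frac{3\epsilon}{16}.$$

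Adding the two bounds gives $\langle\nu,w\rangle\le-f_k+\epsilon/4$.

For $p\ge2$, Hölder's inequality bounds the second derivative of $\frac12\|\cdot\|_p^2$ in direction $w$ by $(p-1)\|w\|_p^2$. Hence

$$\|\xi+\gamma w\|_p\le f_k+\gamma\langle\nu,w\rangle+\frac{p\gamma^2\|w\|_p^2}{2f_k}\le(1-\gamma)f_k+\frac{3\gamma\epsilon}8 .$$

By (7), the disturbance moves by at most $2T\eta\le\gamma\epsilon/8$ in $\ell_p$ between the starts of consecutive rounds. Since $u-\xi\in I$, we conclude that

$$f_{k+1}\le(1-\gamma)f_k+\gamma\epsilon/2 .$$

If instead $f_k<\epsilon/2$, then $f_{k+1}\le f_k+4\gamma G+\gamma\epsilon/8\le5\epsilon/8$. In both cases,

$$(f_{k+1}-5\epsilon/8)_+\le(1-\gamma)(f_k-5\epsilon/8)_+ .$$

Thus $f_k\le3\epsilon/4$ for all $k\ge N:=\lceil\gamma^{-1}\ln(32K)\rceil$.

Every voltage in a round, including those produced by probes, is within $aG+T\eta\le\epsilon/16$ of $u$ in $\ell_\infty$. Rounds $k\ge N$ therefore contain no violation. Finally, $NT=O(K^4L^8\epsilon/\lambda)$. ∎

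### 4.5 Proof of Theorem 2

Shift $d$ so that every band is $[-W,W]$. By Lemma 2, choose a cell $S$ with $\ell:=\ell(S)=\lambda_{\epsilon/\rho}$, and a bus $i\in S$ with $\rho\sum_{j\notin S}A_{ij}>\epsilon$. In both parts of the theorem, $0<\ell\le\epsilon/2$. Put

$$z^\circ=\mathbf 1_S+\rho\mathbf 1_{S^c},\qquad b=\mathbf 1_S\circ\big(Az^\circ+(W-\epsilon)\mathbf 1\big).$$

Note that $\|b\|_\infty\le W+G$.

Consider disturbances $d=\alpha b+e$, where $|\alpha|\le1$, the vector $e$ vanishes on $S$, and $\|e\|_\infty\le\epsilon/2$. They satisfy Assumption 3 with $z^\star=-\alpha z^\circ$. Indeed, the voltage on $S$ is $\alpha(W-\epsilon)$. Elsewhere its magnitude is at most $\ell+\rho G+\epsilon/2\le W-\epsilon$.

Let $O(t)=\sum_{j\notin S}A_{ij}z_j(t)$. When $\alpha=1$, safety at $i$ requires $(A(z+z^\circ))_i\le\epsilon$. The terms from $S$ are nonnegative, so this forces $O(t)<0$. By symmetry,

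$$\text{if }\alpha=\pm1\text{ at time }t,\text{ safety at time }t+1\text{ requires }\alpha\,O(t)<0. \tag{13}$$

**(a)** Hold $\alpha\in\{-1,1\}$ fixed. For all $t\ge0$ and $j\notin S$, set

$$e_j(t)=-\sum_{k\in S}A_{jk}z_k(t).$$

Then $\|e(t)\|_\infty\le\ell$, and $d$ changes by at most $2\ell\le\eta$ per step. Because the controller is deterministic, this defines a fixed sequence for each sign.

Voltages outside $S$ now depend only on actions outside $S$. Hence $O(t)$ is the same for both signs. By (13), at every step at least one of the two runs has a violation. One of the runs therefore has violations of upper density at least $1/2$.

**(b)** By Lemma 2(a), for $j\notin S$ we can write $\sum_{k\in S}A_{jk}z_k(t)=\zeta_j\chi(t)$, with fixed $\zeta_j\in[0,1]$ and a scalar $|\chi(t)|\le\ell$. Set $\zeta=0$ on $S$.

Divide time into blocks of $2m$ steps, each starting from $d=0$. In each block, draw a fresh uniform sign $\varsigma$. Counting time from the start of the block, set

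$$d(t)=\varsigma\,\frac tm\,b+Z(t)\,\zeta,\qquad t=1,\dots,m,$$

and then retrace this path back to zero. Here $Z$ is a fresh random walk from zero. Its increments have density $\varphi(x)=\cos^2(\pi x/(2\eta'))/\eta'$ on $[-\eta',\eta']$, where $\eta'=\epsilon/(2m)\le\eta$. Since $b$ and $\zeta$ have disjoint supports and $|Z|\le\epsilon/2$, Assumptions 1 and 3 hold.

Condition on the controller's coins and on the history before the block. Actions outside $S$ depend on the block only through past values of $o(t)=\chi(t)+Z(t)$. Given $\varsigma$ and $o(1),\dots,o(t-1)$, all actions up to time $t$ are determined. Under the two signs, the conditional laws of $o(t)$ are therefore translates of $\varphi$ whose shifts differ by at most $4\ell$.

Since $\|(\sqrt\varphi)'\|_2=\pi/(2\eta')$, these laws have Hellinger affinity at least $1-\frac12(2\pi\ell/\eta')^2$. Integrating one step at a time, the two laws of $(o(1),\dots,o(m))$ have affinity at least $1-\frac m2(2\pi\ell/\eta')^2$. Their total variation distance is thus at most

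$$2\pi\ell\sqrt m/\eta'=4\pi\ell m^{3/2}/\epsilon<1/2 .$$

It follows that $\varsigma O(m)\ge0$ with conditional probability at least $1/4$. By (13) and the conditional Borel–Cantelli lemma, there are infinitely many violations almost surely. ∎

Both arguments allow unrestricted communication within $S$ and within $S^c$. Any communication network that restores the guarantee must therefore cross this cut.

## 5 Case Study

We evaluate the bounds analytically on four networks with $n\ge2$ unit-capacity inverters. In each, $\|A\mathbf 1\|_\infty=G$, $\epsilon=G/8$, $W=3G$ and $\kappa=n$.

**Star.** Let $X=\frac G{2n}\mathbf 1\mathbf 1^\top+\frac G2\mathrm{Id}$. One inverter has loudness $G/(2n)$, while its complement has loudness at least $G/4$. Hence $\eta^\star\le G/n$.

**Uniform line.** Let $X_{ij}=2G\min\{i,j\}/(n(n+1))$. The last inverter has loudness at most $2G/n$, while its complement has loudness at least $G/3$. Hence $\eta^\star\le4G/n$.

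Since $\lambda_\delta>\delta/n$, equation (4) shows that both of these bounds are tight up to polylogarithmic factors.

**Balanced binary tree.** Put the inverters at the leaves of a complete binary tree of depth $H=\log_2n$, with $2x_ec(S_e)=G/H$ on every line. Every cell that is coupled to its complement has loudness at least $G/(2H)$. By Lemma 2 and Theorem 1, Algorithm 1 tolerates $\eta=\Omega(G/\log^8n)$ and makes $O(\log^9n)$ violations.

Direct signalling is much weaker on this tree. The inverters that branch off from a given leaf's path at depth at most $H/2$ control about half of that leaf's voltage range. The leaf alone moves their voltages by only $O(G/\sqrt n)$.

**A meshed network.** For a meshed grid, take $X$ to be the inverter block of the inverse grounded Laplacian with weights $1/(2x_e)$. On trees this agrees with Section 2.

Place the inverters on a ring and connect each to a passive hub, with $2x_e=G/2$ on all these lines. Connect the hub to the substation with $2x_e=G/(2n)$.

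**Proposition 1 (Radiality is needed).** *In this network with $n\ge3$, every cut has $\ell(S)\ge G/18$. Let $k=\lceil\log_{3/2}n\rceil$. If $G\sqrt{20k/n}\le\eta\le\epsilon$, then every deterministic communication-free controller has infinitely many violations on some sequence satisfying Assumptions 1 and 3.*

*Proof.* Let $\mathcal A$ be the adjacency matrix of the ring. Then

$$A=\frac G{2n}\mathbf 1\mathbf 1^\top+\frac G2P,\qquad P=(3\,\mathrm{Id}-\mathcal A)^{-1}=\frac13\sum_{r\ge0}(\mathcal A/3)^r .$$

The matrix $P$ is stochastic. Adjacent buses have $P_{ij}\ge1/9$, which proves the first claim. Each row of $P$ puts mass at most $(2/3)^k\le1/n$ beyond ring distance $k$.

Center the bands at zero and let $m=\lceil4G/\eta\rceil$. Start at a time when $d=0$, and let $z^0(1),\dots,z^0(m)$ be the actions that would follow if $d$ stayed zero. Let $S_t$ be the set of buses within ring distance $kt$ of bus 1. For a sign $\varsigma$ and $1\le t\le m$, set

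- $d_1(t)=\varsigma(t/m)(W-\epsilon+G)$;
- $d_j(t)=-\big(A(z(t)-z^0(t))\big)_j$ for $j\notin S_t$;
- $d_j(t)=d_j(t-1)$ at the remaining buses.

By induction, $z(t)-z^0(t)$ is supported on $S_{t-1}$. Hence $|d_j(t)|\le2Gkm/n\le\eta/2$ for $j\ne1$, so Assumption 1 holds. Assumption 3 holds with $z^\star=-\varsigma(t/m)\mathbf 1$.

At $t=m$, safety requires $\varsigma(Az)_1\le-G+\epsilon$. If both runs were safe, their values of $(Az)_1$ would differ by at least $7G/4$. Their actions agree outside $S_{m-1}$, so the difference is at most $G+\eta/2$. Thus one sign causes a violation. Choose that sign, return $d$ linearly to zero in $m$ steps, and repeat. ∎

## 6 Conclusion

On a linearized radial grid, the obstacle to communication-free voltage control is a set of inverters that depends on the others but cannot be heard by them. Up to the factor and change of threshold in (4), and for $\eta\le\epsilon$, it is the only obstacle. One controller attains the lower bound in (4) on every such grid without knowing its topology.

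The factor $C_0K^4L^7$ is large, so Algorithm 1 establishes a scaling law and is not ready for deployment. The lower bounds use the full freedom of Assumptions 1 and 3, and further restrictions on individual loads could raise the tolerable rate. Open problems include nonlinear power flow, operation without a common clock, the exact rate under random loads, and the smallest set of links that repairs a grid with a small bottleneck.
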